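# When Does Repeated FD-Correction Stop?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FD-correction cleans a table with a soft functional dependency (FD) $X\to A$. In each group of records that agree on $X$, a value of $A$ held by more than a fraction $\theta$ of the group, where $1/2\le\theta<1$, replaces the other values. Chaudhuri, Chen, Ganti and Kaushik chain such operators in front of a similarity join. We ask how long a chain can keep changing a table when frequencies are recomputed at every pass.

For every fixed set of operators, we determine whether the worst-case number of table-changing passes on $n$ records is constant, between linear and polynomial, or infinite. The answer is read off two directed graphs and does not depend on the thresholds. For distinct FDs with single-attribute left sides, we characterize the orders whose repetition converges on every table. On a cycle of $k$ such FDs, exactly $k$ of the $k!$ orders do. Finally, for three fixed FDs, it is PSPACE-complete to decide whether some chain makes one given pair of records match.

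## 1. INTRODUCTION

Records are easier to match after their errors have been corrected. Chaudhuri et al. [3] therefore place a series of *rename operators* before each similarity join. One of these, FD-correction, overwrites a rare value with the dominant value of its group. Its threshold is kept above 50% so that a group never has two dominant values.

This prevents conflicts within one operator, but not between operators. Consider Figure 1 with threshold 0.7. Correcting by City → State changes the last record to NY. Correcting by Zip → State changes it back, and this can go on forever. With more copies of the first two rows, the same happens at any threshold below 1.

| Copies | Zip | City | State |
|---|---|---|---|
| 3 | 53593 | Fitchburg | WI |
| 3 | 13478 | Verona | NY |
| 1 | 53593 | Verona | WI |

**Figure 1: A table on which correction never stops**

**Challenges:** The two FDs above are not recursive, yet they loop. The FDs Zip → City and (Street, City) → Zip are recursive, and each regroups the records that the other votes on. Yet we will see that they stop on every table and in every order. The FDs $A\to B$, $B\to C$, $C\to A$ always stop when repeated in this order, and can loop when repeated in the reverse order. A programmer needs to know which of these situations she is in.

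Our contributions are as follows.

1. We give a necessary and sufficient condition for an arbitrary set of FD-corrections to stop on all tables and in all orders. When it holds, polynomially many passes suffice, and a second condition tells when constantly many do (Theorem 1).
2. For distinct FDs with single-attribute left sides, we determine which repeated orders always converge. They do so within $O(n)$ rounds (Theorem 7).
3. We show that choosing a chain of corrections is PSPACE-complete for three fixed single-attribute FDs, an equality join and one positive example. The shortest successful chain can have $2^{n^{\Omega(1)}}$ operators (Theorem 9). With two such FDs the problem is polynomial.

Section 2 reviews related work and Section 3 defines the problem. Sections 4, 5 and 6 prove the three results. Section 7 discusses extensions and limits, and Section 8 concludes.

## 2. RELATED WORK

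Chaudhuri et al. [3] show that their design problem is NP-hard without renames, and add renames greedily. They do not study how long a chain can remain useful.

It has long been known that fixing violations one after another can loop [2, 4]. Repair systems avoid this by changing the procedure. They remember which cells have been equated and never separate them again [2, 8], and some choose the common value by majority [1]. We ask when the plain operator, which has no such memory, is already safe. We know of no earlier exact criterion.

Fan et al. [7] prove that termination of rule-based cleaning is PSPACE-complete. There the rules are part of the input and use constant patterns and master data. Our hardness result concerns a different question and needs only three fixed, ordinary FDs. Dichotomies over FD sets are known for computing optimal repairs [12, 13], which concerns a best consistent table and not the behavior of a procedure.

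Our criterion is modeled on the acyclicity tests for the chase [5, 6]. Those tests are only sufficient, whereas ours is also necessary.

We borrow three ideas from automata networks: a decreasing count of disagreements [11], the analysis of update orders on a ring of copying nodes [10], and the simulation of iterated circuits by majority gates [9]. In those networks a node reads its neighbors without changing them. Here a vote overwrites the voters and can move them between the groups of other operators.

## 3. PROBLEM DEFINITION

### 3.1 FD-Correction Pipelines

A *table* is a list of $n$ records over a fixed attribute set $U$. Duplicates are allowed. Equivalently, records have an identifier that no FD mentions.

*Definition 1.* An *operator* $\varphi$ is an FD $X\to A$, with $A\notin X$, together with a threshold $\theta\in[1/2,1)$. We write $Z_\varphi=X\cup\{A\}$. A *group* of $\varphi$ is a maximal set of records agreeing on $X$. It is *open* if some value of $A$, called *dominant*, occurs in more than a fraction $\theta$ of its records. Otherwise it is *blocked*. A *pass* of $\varphi$ writes the dominant value into every record of every open group.

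Frequencies are always taken from the current table. Taking them from a frozen reference table, which [3] also allows, gives a different process that we do not study.

*Definition 2.* Let $\Sigma$ be a finite nonempty set of operators. A *pipeline* is a sequence of passes of operators in $\Sigma$. A pass is *effective* if it changes the table. A table is *stable* if no operator is effective on it. We write $L_\Sigma(n)$ for the supremum of the number of effective passes, over all pipelines and all tables with at most $n$ records.

An *order* lists each operator of $\Sigma$ once, and a *round* runs this list. The order *converges* on a table if repeated rounds reach a stable table.

A pass that directly follows a pass of the same operator is never effective. Constants in asymptotic bounds depend on $\Sigma$. Throughout, $w\ge2$ is an integer such that $w/(w+1)$ exceeds every threshold. Thus $w$ agreeing records always outvote one more.

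### 3.2 Two Graphs

*Definition 3.* An operator $\psi$ *crosses* $\varphi$, written $\psi\rightsquigarrow\varphi$, if the right side of $\psi$ lies in $Z_\varphi$ and neither of $Z_\psi,Z_\varphi$ contains the other. The *crossing graph* has vertex set $\Sigma$ and these edges. The *attribute graph* has an edge from $B$ to $A$ whenever $\Sigma$ has an FD $X\to A$ with $B\in X$.

The two FDs of Figure 1 cross each other. The FDs Zip → City and (Street, City) → Zip do not cross, because their attribute sets are nested.

## 4. TERMINATION

**THEOREM 1.** *Let $\Sigma$ be any set of operators.*

1. *If the crossing graph has a cycle, then some order of $\Sigma$ fails to converge on some table. In particular, $L_\Sigma(n)=\infty$ for large $n$.*
2. *If the crossing graph is acyclic and its longest path has $h$ vertices, then $L_\Sigma(n)=O(n^h)$.*
3. *If the crossing graph is acyclic, then $L_\Sigma(n)=O(1)$ when the attribute graph is acyclic, and $L_\Sigma(n)=\Omega(n)$ otherwise.*

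For example, the street, city and zip pair has $L_\Sigma(n)=\Theta(n)$. We prove part 2 in Section 4.1, part 1 in Sections 4.2 and 4.3, and part 3 in Section 4.4.

### 4.1 Counting Projections

Let $N_\varphi$ be the number of distinct projections of the records onto $Z_\varphi$. An operator on fewer attributes cannot split records that agree on $Z_\varphi$. An operator on more attributes cannot create a new projection. So only crossing operators can raise $N_\varphi$.

**LEMMA 2.** *An effective pass of $\varphi$ decreases $N_\varphi$. A pass of an operator $\psi$ that does not cross $\varphi$ does not increase $N_\varphi$.*

*Proof.* A pass of $\varphi$ collapses the projections in each open group onto one that was already present. This gives the first claim.

For the second claim there are three cases.

- If the right side of $\psi$ is outside $Z_\varphi$, no projection changes.
- If $Z_\psi\subseteq Z_\varphi$, two records that agree on $Z_\varphi$ lie in the same group of $\psi$. They still agree after the pass.
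- If $Z_\varphi\subseteq Z_\psi$, each changed record now agrees on $Z_\psi$ with an unchanged holder of the dominant value. Hence no new projection appears. ∎

Let $p_\varphi$ count the effective passes of $\varphi$ in a finite pipeline. Since $1\le N_\varphi\le n$, Lemma 2 gives
$$p_\varphi\le n+n\sum_{\psi\rightsquigarrow\varphi}p_\psi .$$
Induction along a topological order of the crossing graph proves part 2.

### 4.2 Cycles of Length Two

We generalize Figure 1. The difficulty is that other operators of $\Sigma$ might repair the example, so we add records that block them.

**LEMMA 3.** *If two operators of $\Sigma$ cross each other, there is a table from which no pipeline reaches a stable table.*

*Proof.* Let the operators be $\varphi:X\to A$ and $\psi:Y\to B$. Both $A$ and $B$ lie in $Z_\varphi\cap Z_\psi$. By incomparability, $X\not\subseteq Z_\psi$ and $Y\not\subseteq Z_\varphi$.

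One record $t$ takes values in $\{0,1\}$ on $A$ and $B$, and is 0 elsewhere. We will enforce the following rules.

- If $A=B$, then $\varphi$ sets $t[A]=0$ and $\psi$ sets $t[A]=1$.
- If $A\ne B$, so that $B\in X$ and $A\in Y$, then $\varphi$ sets $t[A]=t[B]$ and $\psi$ sets $t[B]=1-t[A]$.

In either case, no state of $t$ is fixed by both rules.

A record is *pinned* on $W\subseteq U$ if it has values in $\{0,1\}$ on $W$ and *fresh* values, used nowhere else, outside $W$. For each possible value of $t[X]$, add $w$ *supporters* pinned on $Z_\varphi$. They carry that value on $X$, and on $A$ they carry the value that the rule prescribes. Add supporters for $\psi$ in the same way.

Next, for $j=|U|,\dots,0$ in turn, let $b_j$ be the number of records present so far. For every $j$-element set $W$ containing neither $X$ nor $Y$, and every $x\in\{0,1\}^W$, add $b_j$ *blockers* pinned on $W$ with value $x$.

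Consider a group of any operator $W\to E$ in $\Sigma$. If its value on $W$ includes a fresh value, it is a singleton. Otherwise its members, apart from $t$, are pinned on supersets of $W$.

*Case 1: $W$ contains neither $X$ nor $Y$.* The group has $b_{|W|}\ge2$ blockers with distinct fresh values on $E$, and at most $b_{|W|}$ other members. It is blocked.

*Case 2: $W\supseteq X$.* The group contains no blocker and no supporter of $\psi$. So it consists of supporters of $\varphi$ and possibly $t$. If the FD is $X\to A$, the supporters enforce the rule. For any other FD, either the group is $\{t\}$, or $W\subseteq Z_\varphi$ and $E\notin Z_\varphi$. In the latter case all values on $E$ are distinct, so nothing changes.

The case $W\supseteq Y$ is symmetric. Thus only $t$ ever changes, and it follows the rules. ∎

### 4.3 Longer Cycles

A shortest cycle of length at least three is a ring of single-attribute FDs, once the attributes that it does not write are ignored. Indices are taken modulo $k$.

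**LEMMA 4.** *Let $\varphi_1\rightsquigarrow\dots\rightsquigarrow\varphi_k\rightsquigarrow\varphi_1$ be a shortest cycle, with $k\ge3$. Write $Z_i=Z_{\varphi_i}$, and let $A_i$ be the right side of $\varphi_i$. Then the $A_i$ are distinct, and $Z_i\cap\{A_1,\dots,A_k\}=\{A_{i-1},A_i\}$.*

*Proof.* By minimality, $\varphi_i\rightsquigarrow\varphi_j$ holds only for $j=i+1$. We first show that the sets $Z_i$ are pairwise incomparable.

Suppose $Z_i\subseteq Z_j$ with $i\ne j$. Then $i-1\ne j$, since consecutive sets are incomparable. We have $A_{i-1}\in Z_i\subseteq Z_j$, but $\varphi_{i-1}$ does not cross $\varphi_j$. So $Z_{i-1}$ and $Z_j$ are comparable. The inclusion $Z_j\subseteq Z_{i-1}$ would give $Z_i\subseteq Z_{i-1}$, so $Z_{i-1}\subseteq Z_j$. Repeating this step leads to $Z_{j+1}\subseteq Z_j$, a contradiction.

Consequently, $A_i\in Z_j$ with $j\ne i$ implies $\varphi_i\rightsquigarrow\varphi_j$, and so $j=i+1$. If $A_i=A_j$ with $i\neq j$, then $j=i+1$ and $i=j+1$, which is impossible for $k\ge3$. ∎

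**LEMMA 5.** *In the setting of Lemma 4, some order of $\Sigma$ fails to converge on some table.*

*Proof.* Call $A_1,\dots,A_k$ the *ring attributes*. The *ring table* is 0 on all other attributes. For each $v\in\{0,1,2\}$ it has $w$ records equal to $v$ on every ring attribute. It has one more record $t$, with ring values in $\{0,1\}$.

Consider an operator $W\to E$. If $E$ is not a ring attribute, it does nothing. If $E$ is one but $W$ contains none, there is a single group. Its most frequent value occurs at most $w+1$ times out of $3w+1$, so it is blocked. In the remaining case only $t$ can change: $t[E]$ is set to $v$ if $t$ equals $v$ on all ring attributes in $W$, and is left alone otherwise.

In particular, $\varphi_i$ copies $t[A_{i-1}]$ to $t[A_i]$. Start with $t=(1,0,\dots,0)$. Run $\varphi_2,\dots,\varphi_{k-1}$, then $\varphi_1$, then $\varphi_k$. This gives
$$(1,0,\dots,0)\ \to\ (1,\dots,1,0)\ \to\ (0,1,\dots,1,0)\ \to\ (0,1,\dots,1).$$
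The result is the complement of the start. Copying commutes with complementing, so every round complements $t$.

It remains to place the other operators. One that can act at all has some $A_i$ on its left and some $A_j$ on its right. It does nothing while $t[A_i]=t[A_j]$. Any two coordinates are equal in one of the first three vectors above, and also in its complement. Insert the operator at that point of the round. ∎

Lemmas 3 and 5 prove part 1.

### 4.4 Constant Versus Linear

**LEMMA 6.** *Part 3 of Theorem 1 holds.*

*Proof.* *Acyclic attribute graph.* Operators with the same right side $A$ have nested left sides, since otherwise they would cross each other. Say there are $r$ of them. Consider a stretch of a pipeline in which no attribute of their left sides changes, and let $\varphi$ be one with the largest left side.

After a pass of $\varphi$, each of its groups is blocked or constant on $A$. The groups of the other $r-1$ operators are unions of groups of $\varphi$. So their passes either leave a group of $\varphi$ untouched or make it constant. Hence $\varphi$ is effective at most once in the stretch.

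By induction on $r$, the stretch has at most $2^r-1$ effective passes that write $A$. Induction along a topological order of the attribute graph now gives a bound independent of $n$.

*Cyclic attribute graph.* Take a shortest cycle and one operator for each of its edges. By minimality, each of these operators meets the cycle in exactly the two ends of its edge. If the length were at least three, they would form a crossing cycle. So the cycle has two attributes $A$ and $B$. Make all other columns constant. The two operators then act as $A\to B$ and $B\to A$.

View the records as edges of a bipartite multigraph between values of $A$ and values of $B$. A group is the set of edges at a vertex. Take a path with $m$ edges. Join each path vertex $v$ to a private neighbor by $c$ parallel edges. Here $c$ is the least integer with $c/(c+1)>\theta$, and $\theta$ is the threshold that applies at $v$. Then $c\ge2$ and
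$$\frac{c}{c+2}\le\frac{c-1}{c}\le\theta .$$
So the interior vertices of the path are blocked and its ends are open.

A pass at an end redirects its path edge to its private neighbor. This leaves a shorter path of the same form. Each pass removes at most two path edges, and some operator is effective while one remains. We obtain at least $m/2$ effective passes on $O(m)$ records. ∎

## 5. CHOOSING THE ORDER

When some orders loop, a programmer may still look for one that does not. We settle this for *unary* FDs, whose left sides are single attributes.

**THEOREM 7.** *Let $\Sigma$ consist of distinct unary FDs, with any thresholds.*

1. *If two of them have the same right side, there is a table from which no pipeline reaches a stable table.*
2. *Otherwise, an order converges on every table if and only if it lists the operators of each cycle of the attribute graph in the direction of that cycle, from any starting point. Such an order converges within $O(n)$ rounds.*

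Part 1 follows from Lemma 3. Part 2 would be easy if all groups were always open. The danger is that blocked groups hold errors back and release them later, which could imitate a bad order. We show that a blocked group cannot reopen without progress being made.

### 5.1 Faults

A *guess* assigns, for each operator, a right-side value to every possible left-side value. A record has a *fault* at an operator if it disagrees with the guess there. Let $e$ be the least total number of faults over all guesses, and call a guess attaining it *optimal*.

An optimal guess picks a most frequent value in every group. Under such a guess, a group is open exactly when its fraction of fault-free members exceeds the threshold. A pass then changes exactly the faulty members of open groups.

**LEMMA 8.** *Consider operators $\varphi_1,\dots,\varphi_k$, with $k\ge2$, such that the right side of $\varphi_i$ occurs in $\varphi_{i+1}$ and in no third operator. No pass of these operators increases $e$. During a stretch in which $e$ is constant, a guess that is optimal at the start stays optimal, and:*

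*(a) a record changed by $\varphi_i$ trades its fault at $\varphi_i$ for a new fault at $\varphi_{i+1}$;*

*(b) a blocked group stays blocked and keeps its faults.*

*Proof.* Fix an optimal guess. A record changed by $\varphi_i$ loses its fault at $\varphi_i$ and can gain one only at $\varphi_{i+1}$. So the number of faults of this guess does not increase, and neither does $e$.

If $e$ is constant, the guess stays optimal, and every changed record must gain a fault that it did not have. This is (a).

A blocked group of $\varphi_{i+1}$ can be affected only by $\varphi_i$. By (a), such a pass can only remove fault-free members and add faulty ones. This gives (b). ∎

### 5.2 Proof of Part 2

Each attribute has at most one incoming edge. So the cycles are disjoint, and each evolves independently of the rest of the table. Once they are stable, the other attributes settle within $|U|$ rounds, because an operator whose left side has stopped changing is effective at most once more. It therefore suffices to treat one cycle $\varphi_i:A_{i-1}\to A_i$, for $i=1,\dots,k$.

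**Orders that follow the cycle.** Let $N$ be the number of distinct projections onto $A_1,\dots,A_k$. Equal projections stay equal, so $N$ never increases. Suppose that $e$ and $N$ are both constant for two rounds. We claim that the table is then stable.

Use Lemma 8 to follow each fault. When its operator is applied, the fault either lies in a blocked group and stays there, or moves to the operator that is applied next.

Suppose a fault of a record $t$ moves in $k-1$ consecutive passes $\varphi_i,\dots,\varphi_{i+k-2}$. Let $s$ hold the dominant value in the group of $t$ before the first of these passes. After that pass, $s$ and $t$ agree on $A_{i-1}$ and $A_i$. In each of the following passes they share an open group, so they come to agree on one more attribute. In the end they agree on all $k$ attributes. They differed at the start, so $N$ has decreased, a contradiction.

Every fault meets its operator in the first round, and then moves at most $k-2$ times. After two rounds, all faults therefore lie in blocked groups, which proves the claim. Since $e+N\le(k+1)n$, the cycle is stable within $2(k+1)n+2$ rounds.

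**Other orders.** We use the standard argument for rings of copying nodes [10]. Call $i$ *early* if $\varphi_i$ is listed before $\varphi_{i-1}$. Some index is early, and if only one is, the order follows the cycle. So at least two are early, and $k\ge3$. Cut the cycle into arcs, each beginning at an early index.

Take the ring table of Lemma 5, on which $\varphi_i$ copies $t[A_{i-1}]$ to $t[A_i]$. In one round, the first attribute of each arc receives the old last value of the preceding arc. This value then spreads through the arc. Let $t$ be 1 on one arc and 0 on the others. The 1s advance by one arc in every round, so the table is never stable. ∎

## 6. CHOOSING THE PIPELINE

We return to the design problem of [3] in a very restricted form. The join is equality on $A$, and there is one positive example.

*Definition 4. (Rename selection problem)* Fix $\Sigma$ and an attribute $A$. Given a table and two of its records $r$ and $s$, decide whether $r[A]=s[A]$ after some pipeline.

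**THEOREM 9.** *Let $\Sigma=\{X_0\to A,\ X_1\to A,\ X_2\to A\}$, for distinct attributes $X_0,X_1,X_2$ and any fixed thresholds. Rename selection is PSPACE-complete. There are instances with $n$ records, for arbitrarily large $n$, whose shortest successful pipeline has $2^{n^{\Omega(1)}}$ passes.*

Passes create no new values, so a pipeline can be guessed step by step in polynomial space. Membership follows from Savitch's theorem [14].

For hardness, we make the order $X_0,X_1,X_2,X_0,\dots$ run a circuit. Any other order will be able to lose information but not to produce a wrong answer.

### 6.1 The Construction

We reduce from the following problem. Given a circuit $F:\{0,1\}^m\to\{0,1\}^m$ of two-input AND and OR gates, and a vector $x$, is the first coordinate of $F^j(x)$ equal to 1 for some $j\ge0$? This is PSPACE-hard. Let $F$ compute the next configuration of a polynomial-space machine, store every bit together with its complement to remove negations, and let the first coordinate signal acceptance.

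Using one-input OR gates, arrange the circuit cyclically in levels $0,\dots,\ell-1$, with $\ell$ divisible by 3. Each level reads from the preceding one. Level 0 has $m$ one-input gates that copy the outputs of $F$. Let $g^*$ be the first of them.

At time 0, the gates of level 0 have the values $x$. At time $2q$ for $q\ge1$, level $q\bmod\ell$ is evaluated from the values at time $2q-2$. No gate is true at a negative time. The question is whether $g^*$ is ever true.

**Nodes.** Put a *relay* on every wire. Gates and relays are called *nodes*. A gate of level $q$ has *stage* $2q$, and the relays on its outgoing wires have stage $2q+1$. Stages are taken modulo $2\ell$. A node of stage $\sigma$ is a group of the attribute $X_\sigma$, with the subscript taken modulo 3.

We describe the table by its groups. Wherever no group is specified for a record, it is alone in its group.

**Signal records.** Let $K$ exceed every fan-out. For a wire from $g$ to $h$, one signal record belongs to both $g$ and the relay. A *bundle* of $K$ signal records belongs to both the relay and $h$.

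Each signal record has a private *blank* value, different from 1. If it joins stages $\sigma$ and $\sigma+1$, then its group in $X_{\sigma+2}$ is a *reset group*. This consists of the record itself and $w$ new records holding its blank.

**Quotas.** A relay has quota $Q=1$, an OR gate has $Q=K$, and an AND gate has $Q=2K$. Add at least one *padding* record to each node, so that it has $V\ge2Q$ signal and padding records in total. A padding record has a private blank and has reset groups in both other attributes.

Finally, add to the node $P$ *anchors* holding 1. Here $P$ is the least nonnegative integer with $P+Q>\theta(P+V)$, and $\theta$ is the node's threshold. Then $P=O(V)$. Since $\theta V\ge Q$, we have $P\ge1$, and minimality gives $P+Q-1\le\theta(P+V)$.

The blanks in a node are distinct, so only 1 can be dominant there. Anchors and the new records of reset groups thus never change.

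We may assume that consecutive passes use different operators. The padding of a node is then blank whenever its operator is applied. So **a node is open exactly when at least $Q$ of its signal records hold 1.**

A gate has fewer than $K$ outgoing records. Hence an open OR gate has a 1 on some incoming wire, and an open AND gate has a 1 on both.

Initially, the bundles entering the gates that are true at time 0 hold 1. All other signal and padding records are blank. Let $r$ be a padding record of $g^*$, and let $s$ be an anchor. The table has polynomial size.

### 6.2 Correctness

**If $g^*$ is ever true, some pipeline succeeds.** Apply the operator of $X_\tau$ at times $\tau=0,1,2,\dots$. By induction, every gate that is true at time $2q$ is open at that time. Indeed, an open gate writes 1 to its outgoing records. These open their relays at the next pass, and the relays fill their bundles in time for the pass after that. Each record is reset only after it has been read. When $g^*$ opens, $r[A]$ becomes 1.

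**If some pipeline succeeds, $g^*$ is true at some time.** Attach an integer clock $\tau$ to the pipeline, starting at $-1$. A pass of $X_j$ moves the clock to the unique $\tau'\in\{\tau-1,\tau,\tau+1\}$ with $\tau'\equiv j\pmod 3$.

Call a wire from $g$ to $h$ *live* at time $2q+1$ if $g$ is true at time $2q$ or $h$ is true at time $2q+2$. We maintain the following invariant.

> Every signal record holding 1 joins stages $\sigma$ and $\sigma+1$ for some $\sigma\in\{\tau-1,\tau\}$. Its wire is live at the odd one of the times $\sigma,\sigma+1$.

This holds initially. Consider a pass that moves the clock to $\tau'$. If $\tau'=\tau+1$, the records with $\sigma=\tau-1$ lie in reset groups of this operator. If $\tau'=\tau-1$, the records with $\sigma=\tau$ do. All other signal records holding 1 lie in nodes of stage $\tau'$. So only nodes of that stage can be open.

An open relay already has a 1 on its wire. The wire is therefore live, and the relay writes only to that wire.

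Now let a gate $h$ be open, with $\tau'=2q$. If it is an OR gate, some incoming wire is live at time $2q-1$. If it is an AND gate, both are. If $h$ were not true at time $2q$, the sources of those wires would be true at time $2q-2$. That would make $h$ true at time $2q$.

So $h$ is true at time $2q$. All of its incoming wires are then live at time $2q-1$, and all of its outgoing wires at time $2q+1$. The invariant is preserved.

The record $r$ receives 1 only when $g^*$ is open, and we have shown that $g^*$ is then true at the current clock time. This proves hardness.

For the length bound, let $F$ increment a $b$-bit counter, with $g^*$ its top bit, and start from zero. Then $n=b^{O(1)}$. A successful pipeline exists, but it must advance the clock to at least $2^{b-1}$, and each pass advances it by at most one. ∎

### 6.3 Two Operators

**LEMMA 10.** *For two unary FDs with fixed thresholds, rename selection is solvable in polynomial time.*

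*Proof.* Only the two alternating pipelines matter. If the crossing graph is acyclic, both stop within polynomially many passes by Theorem 1. Otherwise the FDs have the form $X\to B$ and $Y\to B$, and Lemma 8 applies with $k=2$.

Consider a stretch with constant $e$, and let $M_j$ be the set of records changed by its $j$th pass. Faults left behind by pass $j-1$ stay in blocked groups. So $M_{j+1}\subseteq M_j$ for $j\ge2$.

If $M_{j+1}=M_j$, then by Lemma 8(a) pass $j+1$ undoes pass $j$, and the pipeline is periodic from there on. This happens within $n+3$ passes unless $e$ decreases. Since $e\le2n$, simulating $O(n^2)$ passes visits every reachable table. ∎

## 7. DISCUSSION

**Other voting rules.** Lemma 2 uses only that a pass leaves each group alone or overwrites it with a value already present in it. The bound $O(n^h)$ therefore also holds for plurality voting, weighted voting, and thresholds that change from pass to pass.

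**Implied dependencies.** Termination is not preserved under logical equivalence. The set {Zip → City, City → State} allows only constantly many effective passes. Adding the implied FD Zip → State produces a table that no pipeline stabilizes.

**Limits.** In the middle class of Theorem 1, our bounds match when no operator crosses another. We have not determined the exact growth rate in general. We also do not characterize the convergent orders for FDs with several attributes on the left. All results are worst-case, and we have not measured how often loops occur in real data.

## 8. CONCLUSION

Whether FD-corrections stop on all tables and in all orders depends only on how their attribute sets overlap, and raising the thresholds cannot change the answer. A design tool can test the crossing graph before it sees any data. For distinct unary FDs, it can also tell whether an always convergent order exists and produce one. Without such a test, three ordinary FDs already make the choice of renames PSPACE-complete.
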